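\documentclass[oneside]{article}
\usepackage{geometry,times,hyperref,booktabs}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\non}{n_{\mathrm{on}}}
\newcommand{\noff}{n_{\mathrm{off}}}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\title{Universal behavior policies for off-policy reinforcement learning:\\ A minimax viewpoint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study what policy search loses when all of its data come from one behavior policy, fixed before the environment is seen. We show that, in the worst case over environments, it loses very little. Take any class of stochastic policies with finitely many actions, and any fixed small accuracy. If an adaptive algorithm finds a near-optimal policy with $n$ episodes, then importance sampling from a single behavior policy does so with $\widetilde O(n)$ episodes, at a horizon shorter by a polylogarithmic factor. Both complexities are governed by the number of policies that can be told apart within one episode. In particular, a class is learnable with polynomially many on-policy episodes if and only if it is so off-policy, and the exponent of the horizon is the same. For stationary points the conclusion is different. With $d$ smooth parameters and horizon $H$, the best fixed behavior policy needs $\widetilde\Theta(H^{d/2+1}/\epsilon^2)$ episodes in the worst case, and a memoryless one needs $e^{\Omega(H)}/\epsilon^2$.
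\end{abstract}

\section{Introduction}
\label{sec:intro}
Policy search approaches a reinforcement learning (RL) problem by fixing a class of policies and looking for a good member of it. An on-policy learner may change how it acts after every episode. An off-policy learner sees only the episodes of a behavior policy, and has to infer from them how the other policies would perform. Importance sampling makes this inference without a model or a critic, and for state spaces of any size.

Vijayan and Prashanth \cite{vp} propose gradient algorithms of this kind for systems that can run only one behavior policy. Their bounds involve a Lipschitz constant of the importance sampling estimate. This constant contains one likelihood ratio for each step of an episode, and can be exponential in the horizon $H$. More recent guarantees for reusing episodes assume that the weights have bounded variance \cite{montenegro}. Two questions about the setting of \cite{vp} thus remain. Which behavior policy should one fix? With the best choice, how many more episodes are needed than if the learner were free to explore?

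Earlier results suggest that the loss is large. Uniformly random actions serve every policy class, at a cost exponential in $H$ \cite{kmn}; see also \cite{peshkin}. For tabular Markov decision processes (MDPs), and for linear value functions, a fixed way of collecting data can be exponentially worse than an adaptive one \cite{xiao,zanette}. In those separations, however, the adaptive learner exploits known structure in the environment. We consider the case for which importance sampling is designed: the policies act on features of the state, and the MDP that generates the features is arbitrary.

In this case a single behavior policy is nearly minimax optimal. Let $N(H)$ be the largest number of policies in the class that one environment can tell apart from their actions in one episode of length $H$. Every adaptive learner needs $\Omega(N(H)/\epsilon^2)$ episodes to find an $\epsilon$-optimal policy. Our main algorithm, OffP-Sketch, constructs a behavior policy from the class alone. In every environment, it evaluates all policies to accuracy $\epsilon$ using $\widetilde O(N(H')/\epsilon^2)$ episodes. For fixed $\epsilon$ and a fixed action set, $H'/H$ is polylogarithmic in $H$ and in the number of episodes. The class may be infinite, and need not be parameterized or smooth.

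We also treat the goal pursued in \cite{vp}, namely a stationary point of a smoothly parameterized class. A simpler algorithm, OffP-Mix, is optimal among those with a fixed behavior policy, and here adaptivity does help. Table \ref{tab:summary} lists the bounds.

\begin{table}[h]
\caption{Number of episodes required. The last two rows give the worst case over smooth classes with a fixed number $d$ of parameters.}
\label{tab:summary}
\centering
\begin{tabular}{c|c|c}
\toprule
Goal & Data collection & Episodes\\
\midrule
$\epsilon$-optimal policy & adaptive & $\Omega(N(H)/\epsilon^2)$\\
$\epsilon$-optimal policy & one behavior policy (OffP-Sketch) & $\widetilde O(N(H')/\epsilon^2)$\\
\midrule
$\epsilon$-stationary point & best behavior policy (OffP-Mix) & $\widetilde\Theta(H^{d/2+1}/\epsilon^2)$\\
$\epsilon$-stationary point & any memoryless behavior policy & $e^{\Omega(H)}/\epsilon^2$\\
\bottomrule
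\end{tabular}
\end{table}

The closest work is that of Jia et al.\ \cite{jia}, who study deterministic policies whose input is the Markov state. Their spanning capacity characterizes learning with a simulator, but they show that it does not characterize online learning. Our upper bound applies to their model, and it covers stochastic policies. Our lower bound uses the freedom to give different states the same feature. With that freedom, one quantity governs learning with a simulator, online learning and off-policy learning. Other work selects behavior policies, or small representative sets of policies, for a given environment \cite{hanna,mutti,papini}. An information capacity of the policy set appears in \cite{eldowa}, where the outcome distribution of each policy is known. Our behavior policy has to work without any such information.

The proof borrows three tools. The recursion \eqref{eq:Z} is the contextual form \cite{liu} of Shtarkov's normalized maximum likelihood \cite{shtarkov}. For deterministic policies it can be applied directly to the actions. For stochastic policies it would also count policies that are recognized only with tiny probability, and such a count gives no lower bound on learning. We therefore apply it to a short discrete sketch of each policy. The sketch uses the online algorithm of Littlestone \cite{littlestone}, in the real-valued form of \cite{rst}, and random thresholds, as in reproducible learning \cite{ilps}. The main new step is a distribution of thresholds for which the sketch is accurate enough to imitate the policy for $H$ steps, and yet can be recovered from about $H$ of its actions.

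Section \ref{sec:pblm} sets up the problem, and Section \ref{sec:algos} describes the two algorithms. The results are stated in Section \ref{sec:main} and proved in Section \ref{sec:conv}. Section \ref{sec:concl} lists some open questions.

\section{Problem formulation}
\label{sec:pblm}
Let $\X$ be a set of features and $\A$ a set of $K\ge2$ actions. Let $\Pi$ be a nonempty set of target policies, each a map $x\mapsto\pi(\cdot\mid x)$ from features to distributions on $\A$.

An \emph{environment of horizon $H$} is a finite MDP with a fixed start state, together with a feature for each state. Its episodes last at most $H$ steps and have total reward $R\in[0,1]$. The number of states is unrestricted, and the features need not be Markov. We pad episodes with a fixed feature and zero reward, so that each has $H$ features $x_{1:H}$ and $H$ actions $a_{1:H}$. The value of $\pi$ is $J(\pi)=\E_\pi[R]$. Episodes of random length with a uniformly geometric tail, as under the proper policies of \cite{vp}, reduce to this case by truncating them and rescaling the rewards.

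A \emph{behavior policy} $b$ chooses $a_t$ using $x_{1:t}$, $a_{1:t-1}$ and private randomness, which is drawn afresh in each episode. It is \emph{memoryless} if the conditional law of $a_t$ given the history depends only on $t$ and $x_t$. Let $b(a_{1:H}\|x_{1:H})$ be the probability that $b$ plays $a_{1:H}$ when shown $x_{1:H}$. The probability $P_b(\tau)$ of a trajectory $\tau$ of states and actions is this number times a factor that depends only on the environment. Hence the weight
\begin{align}
\label{eq:W}
W_\pi(\tau)=\frac{P_\pi(\tau)}{P_b(\tau)}=\frac{\prod_{t=1}^H\pi(a_t\mid x_t)}{b(a_{1:H}\|x_{1:H})}
\end{align}
can be computed without knowing the environment.

A learner \emph{succeeds} if, in every environment of horizon $H$, its output has value at least $\sup_{\pi\in\Pi}J(\pi)-\epsilon$ with probability at least $3/4$. We compare the least positive numbers of episodes with which two kinds of learner can succeed.
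\begin{itemize}
\item For $\non(H,\epsilon)$, the learner observes the states and may base each action on everything it has seen. It may output any decision rule, in $\Pi$ or not.
\item For $\noff(H,\epsilon)$, the episodes are drawn independently from one behavior policy, which depends only on $(\Pi,H,\epsilon)$. The output must belong to $\Pi$.
\end{itemize}
Clearly $\non\le\noff$. Both will be expressed through the following quantity.

\begin{definition}[\textbf{Identification number}]
An \emph{interrogation} of length $H$ chooses each $x_t$ as a function of $a_{1:t-1}$. Policies $\pi_1,\dots,\pi_m$ are \emph{identifiable in $H$ steps} if there are such an interrogation and disjoint sets $B_1,\dots,B_m\subseteq\A^H$ with $P_{\pi_i}(a_{1:H}\in B_i)\ge3/4$ for all $i$. We write $N(H)$ for the largest number of members of $\Pi$ that are identifiable in $H$ steps.
\end{definition}
The function $N$ is nondecreasing, and $1\le N(H)\le K^H$.

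\section{Off-policy algorithms}
\label{sec:algos}
\subsection{OffP-Sketch}
Given $H$, $\epsilon\in(0,1/20]$ and an integer $D\ge1$, set
\begin{gather}
\alpha=\frac{\epsilon}{50},\quad M=HK+D,\quad \ell=\log\frac{8M}{\alpha},\quad \kappa=\frac{\alpha}{D},\quad \eta^2=\frac{\alpha^2}{4D\ell M},\quad G=\Big\lceil\frac M\alpha\Big\rceil,\nonumber\\
H'=\Big\lceil\frac{4\ell^2}{\kappa^2\eta^2}\Big\rceil=\Big\lceil\frac{16\,(HK+D)\,D^3\ell^3}{\alpha^4}\Big\rceil .\label{eq:Hprime}
\end{gather}
The algorithm requires that $N:=N(H')<2^D$.

\paragraph{Centers.}
A \emph{coordinate} is a pair $z=(x,a)$, and we put $f_\pi(z)=\sqrt{\pi(a\mid x)}$. For $V\subseteq\Pi$, let $V_{z\le y}=\{\pi\in V:f_\pi(z)\le y\}$, and define $V_{z\ge y}$ likewise. The sequential fat-shattering dimension \cite{rst} is defined recursively. The empty set has dimension $-1$, and every other set has dimension at least $0$. For $j\ge0$, we have $\dim V\ge j+1$ if, for some $z$ and $y$, both $V_{z\le y}$ and $V_{z\ge y+\eta}$ have dimension at least $j$. Dimension is monotone under inclusion, and Lemma \ref{lm:dim} shows that $\dim\Pi<D$.

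The \emph{center} of a nonempty set $V$ at $z$ is the least multiple $y$ of $\eta$ with $\dim V_{z\le y}=\dim V$. It is nonnegative. By its minimality and the definition of dimension,
\begin{align}
\label{eq:center}
\dim V_{z\le y-\eta}<\dim V\qquad\text{and}\qquad\dim V_{z\ge y+\eta}<\dim V.
\end{align}

\paragraph{Sketches.}
Take a policy $\pi$, a list of coordinates, and thresholds $U_1,U_2,\ldots\ge\eta$. Starting from $V=\Pi$, we go through the list by a sequence of tests. In the $j$th test, let $z$ be the current coordinate, $y$ the center of $V$ at $z$, and $\Delta_j=f_\pi(z)-y$.
\begin{itemize}
\item If $\Delta_j>U_j$, write the symbol $+$, replace $V$ by $V_{z\ge y+\eta}$, and stay at $z$.
\item If $\Delta_j<-U_j$, write the symbol $-$, replace $V$ by $V_{z\le y-\eta}$, and stay at $z$.
\item Otherwise write $0$, record $y$ as the approximation of $f_\pi(z)$, and move to the next coordinate.
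\end{itemize}
The first two outcomes are \emph{cuts}, and the string of symbols is the \emph{sketch}. The list and the sketch determine all the recorded values. A test is \emph{fragile} if $\big||\Delta_j|-U_j\big|<\kappa U_j$.

For an episode, the list consists of the $K$ coordinates of $x_1$, then those of $x_2$, and so on. The thresholds come from a random \emph{seed} $\omega=(I_1,\dots,I_M)$, whose entries are independent and uniform on $\{0,\dots,G-1\}$:
\begin{align}
\label{eq:U}
U_j^2=\eta^2\left(1+MI_j/G\right).
\end{align}
Most tests are thus coarse, and only a few are nearly as fine as $\eta$. Let $m_t$ be the word written while $x_t$ is processed, and let $y_t\in\R^K$ be the vector recorded. We decode it as the distribution
\begin{align}
\label{eq:decode}
\sigma_t(a)=y_t(a)^2/\|y_t\|^2,
\end{align}
taken to be uniform if $y_t=0$. Note that $\sigma_t$ is a function of $(x_{1:t},m_{1:t})$.

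\paragraph{The behavior policy.}
Fix a seed. A pair $(x_{1:H},m_{1:H})$ is \emph{admissible} if some $\pi\in\Pi$ has the sketch $m_{1:H}$ on $x_{1:H}$ with no fragile test. Let $Z_H$ be the indicator of admissibility, and define
\begin{align}
Z_{t-1}(x_{1:t-1},m_{1:t-1})&=\max_{x_t}\sum_{m_t}Z_t(x_{1:t},m_{1:t}),\label{eq:Z}\\
q_t(m_t\mid x_{1:t},m_{1:t-1})&=\frac{Z_t(x_{1:t},m_{1:t})}{\sum_{m}Z_t(x_{1:t},(m_{1:t-1},m))}.\label{eq:q}
\end{align}
The sums run over words of length at most $M$. They are bounded integers, so the maxima are attained. On seeing $x_t$, the policy $b^\omega$ draws $m_t$ from $q_t$ and plays $a_t\sim\sigma_t$. If the denominator in \eqref{eq:q} vanishes, it acts uniformly for the rest of the episode. The behavior policy $b$ draws a seed $\omega$ and follows $b^\omega$.

\paragraph{The estimate.}
We collect two batches of $n$ episodes. The \emph{signature} of $\pi$ is its sketch on the list of all coordinates in the first batch, with every threshold equal to $\eta$. Let $\Pi_0$ contain one policy with each signature that occurs. For $\pi\in\Pi_0$, we compute from the second batch the clipped estimate (cf.\ \cite{ionides})
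\begin{align}
\label{eq:Jhat}
\hat J(\pi)=\frac1n\sum_{i=1}^nR^i\min\{W_\pi(\tau^i),N\}.
\end{align}
Every other policy receives the estimate of the member of $\Pi_0$ that shares its signature.

\begin{algorithm}[h]
\caption{OffP-Sketch}
\begin{algorithmic}[1]
\STATE \textbf{Input}: Class $\Pi$, horizon $H$, accuracy $\epsilon$, integer $D$ with $N(H')<2^D$, and batch size $n$;
\FOR{$i=1,\dots,2n$}
\STATE Start an episode and draw a seed $\omega$;
\FOR{$t=1,\dots,H$}
\STATE Observe $x_t$, draw $m_t$ using \eqref{eq:q}, and draw $a_t$ using \eqref{eq:decode};
\ENDFOR
\ENDFOR
\STATE Form $\Pi_0$ from the first $n$ episodes, and compute \eqref{eq:Jhat} from the others;
\STATE \textbf{Output}: A maximizer $\hat\pi$ of $\hat J$ over $\Pi_0$.
\end{algorithmic}
\end{algorithm}

\subsection{OffP-Mix}
Now let $\Pi=\{\pi_\theta:\theta\in\Theta\}$, where $\Theta\subset\R^d$ is compact and convex. As in \cite{vp}, the policies are also defined on the set $\Theta'$ of points within distance $1$ of $\Theta$. The behavior policy draws $u$ uniformly from $\Theta'$ and follows $\pi_u$ for the whole episode, as in parameter-based exploration \cite{sehnke}. So the random perturbation of the parameter, which \cite{vp} uses for estimating gradients, is here used for collecting data. The denominator in \eqref{eq:W} is the average of $\prod_t\pi_u(a_t\mid x_t)$ over $u$. The algorithm returns a maximizer over $\Theta$ of
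\[
\hat J(\theta)=\frac1n\sum_{i=1}^nR^i\,W_{\pi_\theta}(\tau^i).
\]

\section{Main results}
\label{sec:main}
The first two theorems and their corollaries hold for every class $\Pi$ and every $\epsilon\in(0,1/20]$. All proofs are in Section \ref{sec:conv}.

\begin{theorem}[\textbf{Adaptive learners}]
\label{tm:lower}
If $N(H)\ge2$, then $\non(H,\epsilon)\ge N(H)/(800\epsilon^2)$. This holds even if the learner knows the transitions and may sample the reward of any trajectory it chooses.
\end{theorem}

\begin{theorem}[\textbf{OffP-Sketch}]
\label{tm:sketch}
There is a universal constant $c$ with the following property. Suppose $N=N(H')<2^D$, where $H'$ is given by \eqref{eq:Hprime}, and let
\[
n=\big\lceil c\,ND(D+\ell)/\epsilon^2\big\rceil.
\]
Then, in every environment of horizon $H$, with probability at least $3/4$,
\[
\sup_{\pi\in\Pi}|\hat J(\pi)-J(\pi)|\le\epsilon\qquad\text{and}\qquad J(\hat\pi)\ge\sup_{\pi\in\Pi}J(\pi)-\epsilon.
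\]
If all policies in $\Pi$ are deterministic and $N(H)<2^H$, a simpler behavior policy gives the same guarantee with $N=N(H)$ and $D=\lfloor\log_2N\rfloor+1$.
\end{theorem}

Together, the two theorems compare off-policy and on-policy learning directly.

\begin{corollary}
\label{cr:compare}
Let $n\ge1$, and define $\ell$ and $H'$ with $D=\lfloor\log_2n\rfloor+2$. Then
\[
\non(H',\epsilon)\le n\quad\Longrightarrow\quad\noff(H,\epsilon)=O\Big((n+\epsilon^{-2})\log^2\frac{nHK}{\epsilon}\Big).
\]
\end{corollary}

\begin{corollary}
\label{cr:exponent}
For each fixed $\epsilon$, with the value $\infty$ allowed,
\[
\limsup_{H\to\infty}\frac{\log\noff(H,\epsilon)}{\log H}=\limsup_{H\to\infty}\frac{\log\non(H,\epsilon)}{\log H}=\limsup_{H\to\infty}\frac{\log N(H)}{\log H}.
\]
If this exponent is finite, then $\noff(H,\epsilon)$ is bounded by a polynomial in $H$ and $1/\epsilon$.
\end{corollary}

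\begin{remark}
The exponent is often easy to find. Suppose $\X$ is infinite, $\A=\{0,1\}$, and $\Pi$ consists of the deterministic policies that play $1$ on at most $k$ features. An action sequence is determined by the times at which a new feature receives the action $1$, and $N(H)=\sum_{i\le k}\binom Hi$. For threshold policies on $[0,1]$, binary search gives $N(H)=2^H$. For the logistic class in Theorem \ref{tm:statlower}, $N(H)=\Theta(H^{d/2})$. The upper bound follows from Lemma \ref{lm:mix}, and the lower bound from a grid with spacing of order $H^{-1/2}$.
\end{remark}

\begin{remark}
A power of $1/\epsilon$ in $H'$ cannot be avoided in Theorem \ref{tm:sketch}. Take two actions, $\X=\mathbb N$, and all policies with $\pi(1\mid x)\in\{1/2\pm2\epsilon\}$. Pinsker's inequality gives $N(h)=1$ for $h$ up to a constant times $\epsilon^{-2}$. Yet $\non(2,\epsilon)=\infty$. Indeed, an environment can draw the feature from a set much larger than the number of episodes, and reward an action assigned to that feature at random.
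\end{remark}

We turn to stationary points, under a quantitative form of the smoothness assumption in \cite{vp}.

\medskip
\noindent\textbf{(A1)} \textit{For all $x$ and $a$, the function $\theta\mapsto\log\pi_\theta(a\mid x)$ is twice continuously differentiable on $\Theta'$. Its gradient and Hessian have norm at most $B$.}

\begin{definition}[\textbf{$\epsilon$-stationary point}]
Write $J(\theta)=J(\pi_\theta)$ and $\mathcal P_\Theta(\theta,g)=\mathrm{Proj}_\Theta(\theta+g)-\theta$. A point $\theta\in\Theta$ is $\epsilon$-stationary if $\|\mathcal P_\Theta(\theta,\nabla J(\theta))\|\le\epsilon$.
\end{definition}
The accuracy in \cite{vp} refers to a squared norm, so it corresponds to our $\epsilon^2$.

\begin{theorem}[\textbf{OffP-Mix}]
\label{tm:mix}
Assume (A1), and let $\epsilon\le1$. There is a constant $C$, depending only on $B$ and $\Theta$, such that the following holds for $n\ge CH^{d/2+1}\epsilon^{-2}\log(2H/\epsilon)$. In every environment of horizon $H$, OffP-Mix returns an $\epsilon$-stationary point with probability at least $3/4$.
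\end{theorem}

\begin{theorem}[\textbf{Fixed behavior policies}]
\label{tm:statlower}
Let $\X=\{1,\dots,d\}$, $\A=\{0,1\}$, $\Theta=[-1,1]^d$ and $\pi_\theta(1\mid i)=1/(1+e^{-\theta_i})$. There are constants $c_d,H_d>0$ such that the following holds for $H\ge H_d$ and $\epsilon\le1/(400d)$. Suppose that, in every environment of horizon $H$, a learner finds an $\epsilon$-stationary point with probability at least $3/4$ from $n$ episodes of a fixed behavior policy $b$. Then $n\ge c_dH^{d/2+1}/\epsilon^2$. If $b$ is memoryless, then $n\ge c_de^{c_dH}/\epsilon^2$.
\end{theorem}

\begin{remark}
Under (A1), the smoothness constant of $J$ and the variance of the on-policy REINFORCE estimate are both $O(H)$. Projected gradient ascent with mini-batches therefore needs $O(H^2/\epsilon^4)$ on-policy episodes for every $d$ \cite{glz}. For $d\ge3$, adaptivity thus lowers the horizon exponent of finding a stationary point. By Corollary \ref{cr:exponent}, it never lowers that of finding a near-optimal policy. Theorem \ref{tm:statlower} also shows that, with a memoryless behavior policy, no gradient estimate or variance reduction scheme can remove the exponential dependence on $H$.
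\end{remark}

\section{Convergence analysis}
\label{sec:conv}
\subsection{Analysis of OffP-Sketch}
The first lemma describes what an interrogation learns by repeating a feature.

\begin{lemma}
\label{lm:est}
If $\hat p$ is the mean of $k$ independent Bernoulli$(p)$ variables, then $\p(|\sqrt{\hat p}-\sqrt p|\ge u)\le2e^{-ku^2}$ for $u>0$.
\end{lemma}
\begin{proof}
By the Chernoff bound, the tail beyond a point $q$ has probability at most $e^{-k\,\mathrm{kl}(q,p)}$. The relative entropy $\mathrm{kl}(q,p)$ is at least $(\sqrt q-\sqrt p)^2+(\sqrt{1-q}-\sqrt{1-p})^2$. Apply this to both tails.
\end{proof}

\begin{lemma}
\label{lm:dim}
We have $\dim\Pi<D$. Every sketch contains at most $D-1$ cuts. In particular, an episode uses at most $M$ tests, and a list of $r$ coordinates has at most $(2r+1)^D$ sketches.
\end{lemma}
\begin{proof}
Suppose $\dim\Pi\ge D$. Unrolling the definition gives a complete binary tree of depth $D$, with a pair $(z,y)$ at each internal node and a policy at each leaf. Policies below the left child have $f_\pi(z)\le y$, and those below the right child have $f_\pi(z)\ge y+\eta$.

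An interrogation can descend this tree. At a node with $z=(x,a)$, it shows $x$ for $\lceil4\ell/\eta^2\rceil$ steps and compares the square root of the frequency of $a$ with $y+\eta/2$. By Lemma \ref{lm:est}, each leaf policy reaches its own leaf with probability at least $1-2De^{-\ell}\ge3/4$. The length is at most $5D\ell/\eta^2\le H'$. Hence $N(H')\ge2^D$, a contradiction.

A cut keeps $\pi$ in $V$ because $U_j\ge\eta$, and it lowers $\dim V$ by \eqref{eq:center}. So there are at most $D-1$ cuts. A sketch is determined by the ordered list of the positions and signs of its cuts.
\end{proof}

Call a seed \emph{affordable} if $\sum_{j=1}^M\eta^2/U_j^2\le3\ell$.

\begin{lemma}
\label{lm:seed}
Fix $\pi\in\Pi$ and $x_{1:H}$, and draw the seed at random. Then:
\begin{enumerate}
\item[(i)] the seed is affordable with probability at least $1-\alpha$;
\item[(ii)] $\sum_t\|\sqrt{\sigma_t}-\sqrt{\pi(\cdot\mid x_t)}\|^2\le4\alpha^2$ with probability at least $1-\alpha$;
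\item[(iii)] no test is fragile with probability at least $1-11\alpha$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The variables $X_j=\eta^2/U_j^2$ are independent and lie in $[0,1]$. Comparing a sum with an integral gives
\[
\sum_{j=1}^M\E X_j\le M\Big(\frac1G+\int_0^1\frac{du}{1+Mu}\Big)\le\alpha+\log(1+M)\le\ell.
\]
Since $\E e^{X_j}\le\exp((e-1)\E X_j)$, we obtain $\p(\sum_jX_j>3\ell)\le e^{-\ell}\le\alpha$.

(ii) Whether test $j$ takes place, and the value of $\Delta_j$, are determined by $U_1,\dots,U_{j-1}$. Let $p_j$ be the conditional probability of a cut at test $j$, and let $w_j=\min\{\Delta_j^2/\eta^2,1+M\}$. From \eqref{eq:U},
\begin{align}
\label{eq:wp}
w_j\le1+Mp_j.
\end{align}
All sums below are over the tests that take place. Let $\chi_j$ be the indicator of a cut. The conditional mean of $e^{-\chi_j}$ is at most $e^{-p_j/2}$, so the partial products of $\exp(p_j/2-\chi_j)$ form a supermartingale. Also $\sum_j\chi_j\le D-1$. By Markov's inequality, $\sum_jp_j\le2(D-1+\ell)$ with probability at least $1-e^{-\ell}\ge1-\alpha$.

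A test that records a value has $\Delta_j^2\le U_j^2\le\eta^2(1+M)$, and hence $\Delta_j^2=\eta^2w_j$. On the above event, \eqref{eq:wp} gives
\[
\sum_t\big\|y_t-\sqrt{\pi(\cdot\mid x_t)}\big\|^2\le\eta^2M\Big(1+\sum_jp_j\Big)\le4D\ell M\eta^2=\alpha^2.
\]
Normalizing $y_t$ at most doubles its distance from the unit vector $\sqrt{\pi(\cdot\mid x_t)}$. This also holds under our convention for $y_t=0$, and proves (ii).

(iii) Test $j$ is fragile only if $U_j^2$ lies between $\Delta_j^2/(1+\kappa)^2$ and $\Delta_j^2/(1-\kappa)^2$. Since $\kappa\le1/4$, this interval has length at most $5\kappa\Delta_j^2$. It meets the range of $U_j^2$ only if $\Delta_j^2\le2\eta^2(1+M)$, in which case $\Delta_j^2\le2\eta^2w_j$. The $G$ values of $U_j^2$ are spaced $\eta^2M/G$ apart. So the conditional probability of a fragile test is at most
\[
\frac{10\kappa w_j}{M}+\frac1G\le10\kappa\Big(\frac1M+p_j\Big)+\frac1G.
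\]
Now sum over $j$ and use $\E\sum_jp_j=\E\sum_j\chi_j\le D-1$. The total is at most $10\kappa D+M/G\le11\alpha$.
\end{proof}

The next lemma links the behavior policy to the identification number.

\begin{lemma}
\label{lm:count}
For an affordable seed, $Z_0\le N$, and every admissible pair satisfies
\[
\prod_{t=1}^Hq_t(m_t\mid x_{1:t},m_{1:t-1})\ge1/N.
\]
\end{lemma}
\begin{proof}
Choose each $x_t$, as a function of $m_{1:t-1}$, to attain the maximum in \eqref{eq:Z}. With these features, exactly $Z_0$ sequences $m=m_{1:H}$ are admissible. For each of them, let $\pi_m$ be a policy that produces it with no fragile test.

We build an interrogation that imitates the sketch. The symbols written so far determine the current feature, the current coordinate $z=(x,a)$, the set $V$ and its center $y$. For test $j$, the interrogation shows $x$ for $k_j=\lceil\ell/(\kappa U_j)^2\rceil$ steps. It then carries out the test with the square root of the frequency of $a$ in place of $f_\pi(z)$. It stops when the symbols complete one of the $Z_0$ sequences, or cease to be a prefix of any of them. Because the seed is affordable, the length is at most
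\[
\sum_{j=1}^Mk_j\le M+\frac{3\ell^2}{\kappa^2\eta^2}\le H',
\]
and we pad it to $H'$.

Suppose that $\pi_m$ is interrogated, and that the first $j-1$ symbols agree with $m$. Test $j$ of $\pi_m$ is not fragile, so the next symbol can be wrong only if the estimate errs by at least $\kappa U_j$. By Lemma \ref{lm:est}, this has probability at most $2e^{-\ell}\le1/(4M)$. Hence the interrogation produces $m$ with probability at least $3/4$. The events of producing different sequences are disjoint, so $Z_0\le N(H')=N$.

Along an admissible pair every $Z_t$ is at least $1$, and \eqref{eq:Z}--\eqref{eq:q} give $q_t\ge Z_t/Z_{t-1}$. The product is therefore at least $1/Z_0$.
\end{proof}

We need a standard comparison of two policies in total variation, whose proof we include.

\begin{lemma}
\label{lm:hell}
Let $\sigma$ and $\sigma'$ be history-dependent policies. Let $h_t=\|\sqrt{\sigma_t}-\sqrt{\sigma'_t}\|$, where $\sigma_t,\sigma_t'$ are their action distributions at step $t$ of a trajectory. In any environment and for any $v>0$,
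\[
\TV(P_\sigma,P_{\sigma'})\le2v+P_\sigma\Big(\sum_th_t^2>v^2\Big).
\]
\end{lemma}
\begin{proof}
Let $\sigma''$ follow $\sigma'$ at step $t$ if $\sum_{s\le t}h_s^2\le v^2$, and follow $\sigma$ otherwise. Along every trajectory, the squared distances between $\sigma$ and $\sigma''$ sum to at most $v^2$.

Two action distributions at distance $h$ have affinity $\sum_a\sqrt{\sigma_t(a)\sigma''_t(a)}=1-h^2/2$, and
\[
(1-h^2/2)\big(1-(w-h^2)/2\big)\ge1-w/2\qquad\text{for }h^2\le w.
\]
Backward induction on $t$, with $w$ the part of $v^2$ not yet used, shows that $P_\sigma$ and $P_{\sigma''}$ have affinity at least $1-v^2/2$. Thus $\TV(P_\sigma,P_{\sigma''})\le v$.

Finally, $P_{\sigma''}$ and $P_{\sigma'}$ agree outside the event $F=\{\sum_th_t^2>v^2\}$. Their distance is at most $P_{\sigma''}(F)\le P_\sigma(F)+v$.
\end{proof}

We can now show that $b$ covers every target policy in every environment.

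\begin{lemma}
\label{lm:cover}
For every environment of horizon $H$ and every $\pi\in\Pi$,
\[
\sum_\tau\big(P_\pi(\tau)-NP_b(\tau)\big)_+\le17\alpha.
\]
In particular, $P_\pi(F)\le NP_b(F)+17\alpha$ for every set $F$ of trajectories.
\end{lemma}
\begin{proof}
Let $\pi^\omega$ be the policy that computes the sketch of $\pi$ with seed $\omega$ as the features arrive, and plays the decoded distributions \eqref{eq:decode}. Call $\tau$ \emph{good} for $\omega$ if $\omega$ is affordable and the sketch of $\pi$ on the features of $\tau$ has no fragile test. For a good $\tau$, Lemma \ref{lm:count} shows that $b^\omega$ draws this very sketch with probability at least $1/N$. Hence $NP_{b^\omega}(\tau)\ge P_{\pi^\omega}(\tau)$. By Lemma \ref{lm:hell} with $v=2\alpha$,
\begin{align*}
\sum_\tau\big(P_\pi(\tau)-NP_{b^\omega}(\tau)\big)_+
&\le P_\pi(\tau\text{ is not good})+\TV(P_\pi,P_{\pi^\omega})\\
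&\le P_\pi(\tau\text{ is not good})+4\alpha+P_\pi\Big(\sum_th_t^2>4\alpha^2\Big).
\end{align*}
Average over $\omega$. The law $P_\pi$ does not involve the seed, so Lemma \ref{lm:seed} applies to each fixed $\tau$. The right side averages to at most $12\alpha+4\alpha+\alpha$. By convexity, the average of the left side is at least the sum in the statement.
\end{proof}

It remains to show that $\Pi_0$ represents the whole class. For two policies, let $F(\pi,\pi')$ be the set of trajectories that have a coordinate $z=(x_t,a)$ with $|f_\pi(z)-f_{\pi'}(z)|>6\eta$.

\begin{lemma}
\label{lm:net}
Let $\zeta=\alpha/N$ and $n\zeta\ge8$. With probability at least $1-2(4nHK+1)^{2D}2^{-n\zeta/2}$, all $\pi,\pi'\in\Pi$ with the same signature satisfy $|J(\pi)-J(\pi')|\le24\alpha$.
\end{lemma}
\begin{proof}
We use the classical double-sample argument. Policies with the same signature differ by at most $2\eta$ on all coordinates of the first batch. Let $E$ be the event that some pair with the latter property has $P_b(F(\pi,\pi'))>\zeta$. Draw an independent auxiliary batch of $n$ episodes from $b$. Given $E$, Chebyshev's inequality shows that, with probability at least $1/2$, at least $n\zeta/2$ of them lie in $F(\pi,\pi')$.

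Condition on the $n$ unordered pairs formed by the $i$th episodes of the two batches. The assignments to the batches are then independent fair swaps. List the $2nHK$ pooled coordinates in an order that does not depend on the swaps. Sketching with threshold $\eta$ approximates every policy on this list to within $\eta$, by one of at most $(4nHK+1)^D$ vectors.

The vectors for $\pi$ and $\pi'$ differ by at most $4\eta$ on the first batch. They differ by more than $4\eta$ on at least $n\zeta/2$ auxiliary episodes. For a fixed pair of vectors, this has probability at most $2^{-n\zeta/2}$ over the swaps. Therefore $\p(E)\le2(4nHK+1)^{2D}2^{-n\zeta/2}$.

Suppose that $E$ fails, and that $\pi$ and $\pi'$ have the same signature. Lemma \ref{lm:cover} gives $P_\pi(F(\pi,\pi'))\le18\alpha$. Outside $F(\pi,\pi')$ we have $\sum_th_t^2\le36HK\eta^2\le9\alpha^2$. Lemma \ref{lm:hell} with $v=3\alpha$ gives $\TV(P_\pi,P_{\pi'})\le24\alpha$. The claim follows because $R\in[0,1]$.
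\end{proof}

\subsection*{Proof of Theorem \ref{tm:sketch}}
Condition on the first batch, and fix $\pi\in\Pi_0$. A summand of \eqref{eq:Jhat} has mean
\[
\sum_\tau\min\{P_\pi(\tau),NP_b(\tau)\}\,\E[R\mid\tau],
\]
which lies in $[J(\pi)-17\alpha,J(\pi)]$ by Lemma \ref{lm:cover}. The summand lies in $[0,N]$, so its second moment is at most $N$. Bernstein's inequality and Lemma \ref{lm:dim} give
\begin{align}
\label{eq:dev}
-18\alpha\le\hat J(\pi)-J(\pi)\le\alpha\qquad\text{for all }\pi\in\Pi_0,
\end{align}
except with probability at most $2(2nHK+1)^De^{-n\alpha^2/(3N)}$.

Since $N<2^D$, we have $\log(4nHK+1)=O(\log c+D+\ell)$. For a large universal $c$, this failure probability and that of Lemma \ref{lm:net} are each at most $1/8$. On the remaining event, every $\pi\in\Pi$ satisfies $|\hat J(\pi)-J(\pi)|\le18\alpha+24\alpha\le\epsilon$. Moreover, by \eqref{eq:dev},
\[
J(\hat\pi)\ge\hat J(\hat\pi)-\alpha\ge\hat J(\pi)-\alpha\ge J(\pi)-43\alpha\ge J(\pi)-\epsilon.
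\]

Now let $\Pi$ be deterministic, with $N=N(H)<2^H$ and $D=\lfloor\log_2N\rfloor+1\le H$. Each comparison in the proof of Lemma \ref{lm:dim} takes one step, so again $\dim\Pi<D$. Use \eqref{eq:Z}--\eqref{eq:q} with $m_t=a_t$, and call a pair admissible if some policy plays $a_{1:H}$ on $x_{1:H}$. The maximizing features form an interrogation that identifies $Z_0$ policies without error. Hence $Z_0\le N$, and $P_\pi\le NP_b$ for all $\pi$. So Lemma \ref{lm:cover} holds, and the rest of the proof is unchanged. \hfill\qed

\subsection{Analysis of adaptive learners}
\subsection*{Proof of Theorem \ref{tm:lower}}
We adapt the bandit lower bound of \cite{auer}. Let $m=N(H)$, and take the interrogation, the policies $\pi_i$ and the sets $B_i$ from its definition. The state is the list of past actions, and the interrogation supplies its feature. In environment $i\ge1$, the only reward comes at the end. It is Bernoulli with mean $1/2+\delta\mathbf 1\{a_{1:H}\in B_i\}$, where $\delta=5\epsilon\le1/4$. In environment $0$ the mean is always $1/2$.

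In environment $i$ we have $J(\pi_i)\ge1/2+3\delta/4$. So an $\epsilon$-optimal rule gives $B_i$ probability at least $3/4-1/5>1/2$. Let $F_i$ be the event that the output gives $B_i$ probability more than $1/2$. These events are disjoint.

Let $n_i$ be the number of the $n$ episodes whose actions fall in $B_i$. By the chain rule, the relative entropy of the observations in environment $0$ with respect to environment $i$ is $\E_0[n_i]\,\mathrm{kl}(1/2,1/2+\delta)\le4\delta^2\E_0[n_i]$. For a successful learner, Pinsker's and Jensen's inequalities give
\[
\frac34\le\frac1m\sum_{i=1}^m\p_i(F_i)\le\frac1m\sum_{i=1}^m\Big(\p_0(F_i)+\sqrt{2\delta^2\E_0[n_i]}\Big)\le\frac1m+\sqrt{\frac{2\delta^2n}{m}}.
\]
Since $m\ge2$, we obtain $n\ge m/(32\delta^2)=m/(800\epsilon^2)$. All these environments have the same deterministic transitions, which proves the last claim. \hfill\qed

\subsection*{Proof of Corollaries \ref{cr:compare} and \ref{cr:exponent}}
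If $\non(H',\epsilon)\le n$, Theorem \ref{tm:lower} gives $N(H')\le\max\{1,800\epsilon^2n\}\le2n<2^D$. Theorem \ref{tm:sketch} then gives Corollary \ref{cr:compare}.

The same argument shows that $N(H)/2\le\non(H,\epsilon)\le\noff(H,\epsilon)$. So, for Corollary \ref{cr:exponent}, it suffices to bound $\noff$ under the assumption that $N(h)\le Ch^k$ for all $h$. Take $D=\lceil C'\log(H/\epsilon)\rceil$. By \eqref{eq:Hprime}, $\log H'=O(\log(HK/\epsilon)+\log C')$. Hence $N(H')<2^D$ once $C'$ is large in terms of $C$, $k$ and $K$. Theorem \ref{tm:sketch} now bounds $\noff(H,\epsilon)$ by a constant times $H^k\epsilon^{-4k-2}\log^{7k+2}(H/\epsilon)$. Both claims follow. \hfill\qed

\subsection{Analysis of OffP-Mix}
The next bound is a form of the familiar $\frac d2\log H$ redundancy of Bayesian mixtures (cf.\ \cite{clarke}). We write $\mathbb B^d$ for the unit ball.

\begin{lemma}
\label{lm:mix}
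Under (A1), for all $\theta\in\Theta$ and all trajectories,
\[
W_{\pi_\theta}\le\Lambda:=e^{B/2}H^{d/2}\,\mathrm{vol}(\Theta')/\mathrm{vol}(\mathbb B^d).
\]
\end{lemma}
\begin{proof}
Let $g(u)=\sum_t\log\pi_u(a_t\mid x_t)$, whose Hessian has norm at most $BH$. The ball of radius $H^{-1/2}$ around $\theta$ lies in $\Theta'$. The linear term of the Taylor expansion of $g$ averages to zero over this ball, so the average of $g$ is at least $g(\theta)-B/2$. Restricting the mixture to the ball and using Jensen's inequality gives $b(a_{1:H}\|x_{1:H})\ge e^{g(\theta)}/\Lambda$.
\end{proof}

\subsection*{Proof of Theorem \ref{tm:mix}}
The vector $\nabla\hat J(\theta)$ is an average of independent copies of $RW_{\pi_\theta}\nabla g(\theta)$, whose mean is $\nabla J(\theta)$. By Lemma \ref{lm:mix}, each copy has norm at most $\Lambda BH$, and is Lipschitz on $\Theta$ with constant $\Lambda(B^2H^2+BH)$. Under $\pi_\theta$, the terms of $\nabla g(\theta)$ are martingale differences. Hence
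\[
\E_b\|RW_{\pi_\theta}\nabla g(\theta)\|^2\le\Lambda\,\E_{\pi_\theta}\|\nabla g(\theta)\|^2\le\Lambda B^2H.
\]
Take a net of $\Theta$ with mesh $\epsilon/(4\Lambda(B^2H^2+BH))$. The logarithm of its size is $O(\log(2H/\epsilon))$. At each point of the net, Bernstein's inequality in each coordinate shows that $\|\nabla\hat J-\nabla J\|>\epsilon/2$ with probability at most $2d\exp(-\Omega(n\epsilon^2/(\Lambda H)))$. For $C$ large, a union bound and the Lipschitz property give $\sup_\Theta\|\nabla\hat J-\nabla J\|\le\epsilon$ with probability at least $3/4$.

A maximizer $\hat\theta$ of $\hat J$ satisfies $\mathcal P_\Theta(\hat\theta,\nabla\hat J(\hat\theta))=0$. Projection is nonexpansive, so $\hat\theta$ is $\epsilon$-stationary. \hfill\qed

\subsection*{Proof of Theorem \ref{tm:statlower}}
We construct two environments with no common $\epsilon$-stationary point, which differ only on trajectories that $b$ rarely produces.

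\paragraph{The environments.}
Let $h=\lfloor H/d\rfloor$. Each feature is shown $h$ times, in a fixed order, and the state records the past actions. Let $Y_i$ be the frequency of action $1$ on feature $i$. Fix $o\in[0.45,0.55]^d$, and put $\rho=5+2\sqrt d$ and $\delta=12\epsilon/\sqrt h$. The only reward comes at the end, and is Bernoulli with mean
\begin{align*}
r_\pm(Y)&=\frac12-\frac{\|Y-o\|_1}{4d}\pm\delta\psi(Y),\\
\psi(y)&=\sqrt h\,(y_1-o_1)\min\Big\{1,\Big(2-\frac{\sqrt h\,\|y-o\|_\infty}{\rho}\Big)_+\Big\}.
\end{align*}
The function $\psi$ vanishes outside the box $Q_o=\{y:\|y-o\|_\infty<2\rho/\sqrt h\}$. It satisfies $|\psi|\le2\rho$, and it is $3\sqrt h$-Lipschitz in each coordinate. For $h$ large, $r_\pm\in[1/8,5/8]$.

\paragraph{Their gradients.}
Write $p_i=\pi_\theta(1\mid i)$, so that $dp_i/d\theta_i\in[1/6,1/4]$ on $\Theta$. Differentiating the binomial probabilities gives, for any function $\phi$,
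\begin{align}
\label{eq:binom}
\frac{\partial}{\partial p_i}\E\,\phi(Y)=h\,\E\big[\phi(Y^{(i)}+e_i/h)-\phi(Y^{(i)})\big].
\end{align}
Here $Y^{(i)}$ is distributed as $Y$, except that $hY^{(i)}_i$ is Binomial$(h-1,p_i)$. Each of its coordinates has variance at most $1/(4h)$. By \eqref{eq:binom}, the term $\delta\psi$ contributes at most $36\epsilon\le0.09/d$ to $|\partial J_\pm/\partial p_i|$. In particular, $|\partial J_\pm/\partial\theta_i|<0.1$.

Suppose $|p_i-o_i|>3/\sqrt h$. By Chebyshev's inequality, with probability at least $15/16$, both $Y_i^{(i)}$ and $Y_i^{(i)}+1/h$ lie on the same side of $o_i$ as $p_i$. So the derivative of $\E|Y_i-o_i|$ in $p_i$ has the sign of $p_i-o_i$, and magnitude at least $7/8$. It follows that $\partial J_\pm/\partial\theta_i$ has the sign of $o_i-p_i$, and magnitude at least
\[
\frac16\Big(\frac{7}{32d}-\frac{0.09}{d}\Big)>\epsilon.
\]
If instead $|p_i-o_i|\le3/\sqrt h$, then $|\theta_i|\le1/2$ for $h$ large. In both cases the projection is inactive, so $\mathcal P_\Theta(\theta,\nabla J_\pm(\theta))=\nabla J_\pm(\theta)$ on $\Theta$. Every $\epsilon$-stationary point of either environment therefore has $\|p-o\|_\infty\le3/\sqrt h$.

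At such a point, both $Y^{(1)}$ and $Y^{(1)}+e_1/h$ are within $\rho/\sqrt h$ of $o$ in the maximum norm, except with probability at most $d/(4(\rho-5)^2)=1/16$. In that region $\psi(y)=\sqrt h(y_1-o_1)$. By \eqref{eq:binom},
\[
\frac{\partial(J_+-J_-)}{\partial\theta_1}\ge\frac16\cdot2\delta\sqrt h\Big(\frac{15}{16}-\frac3{16}\Big)=3\epsilon.
\]
Hence no point is $\epsilon$-stationary in both environments.

\paragraph{The number of episodes.}
The two laws of the data must then be at total variation distance at least $1/2$. The relative entropy of one episode is $O(\rho^2\delta^2)\,P_b(Y\in Q_o)$. Pinsker's inequality gives
\[
n\,P_b(Y\in Q_o)=\Omega\big(h/(\rho^2\epsilon^2)\big).
\]
The law of $Y$ under $b$ does not depend on $o$ or on the sign. There are $\Omega(h^{d/2})$ choices of $o$ with disjoint boxes, so one of them has $P_b(Y\in Q_o)=O(h^{-d/2})$. This gives the first bound.

If $b$ is memoryless, the actions are independent. Choose $o_1\in\{0.45,0.55\}$ at distance at least $0.05$ from $\E_bY_1$. For $h$ large, Hoeffding's inequality gives $P_b(Y\in Q_o)\le e^{-\Omega(h)}$, and the second bound follows. \hfill\qed

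\section{Conclusions and future work}
\label{sec:concl}
The identification number determines the horizon exponent of policy search in unrestricted environments, for every policy class. Clipped importance sampling from one behavior policy attains this exponent. The behavior policy may need memory, but it does not need to adapt between episodes. For stationary points of smooth classes, we determined the cost of a fixed behavior policy up to a logarithmic factor.

Several questions remain. OffP-Sketch is a statistical construction, and we make no claim about its running time. Corollary \ref{cr:compare} is informative only when $\log n$ is at most a small power of the horizon, and we do not know the best possible dependence of $H'$ on $D$ and $\epsilon$. Finally, the interrogations repeat features, so the proof does not cover target policies that themselves have memory.

\end{document}
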